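# Convergence of Randomized Block Sparse Kaczmarz by Counting Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petra showed that, for a consistent system $Ax=b$, the Randomized Block Sparse Kaczmarz method started in the row space of $A$ converges in expectation to the solution minimizing $\lambda\|x\|_1+\frac12\|x\|^2$. We give a short, self-contained proof. Soft shrinkage is monotone in each coordinate, and the row space has only finitely many sign patterns. These two facts bound the error of every iterate by a multiple of its residual, with a constant depending only on $A$. The theorem follows by summing the standard descent inequality. A few more lines recover the known linear rate.

*Key Words:* Sparse Kaczmarz method, linearized Bregman method, error bound, sign pattern, linear convergence.

*2020 Mathematics Subject Classification:* Primary 65F10, 90C25; Secondary 65K10, 68W20.

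## 1 Introduction

**Overview.** Given $A\in\mathbb R^{m\times n}$, $b\in\mathcal R(A)$ and $\lambda>0$, we study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=b,\qquad f(x):=\lambda\|x\|_1+\tfrac12\|x\|^2. \tag{1}$$

The Randomized Block Sparse Kaczmarz method (RBSK) alternates a step along a random block of equations with soft shrinkage. Petra [6, Thm. 5.2] obtained its convergence in expectation by passing to the Fenchel dual of (1), identifying the method with block coordinate descent, and applying Nesterov's complexity theorem [5].

The other proofs known to us begin with a descent inequality for a Bregman distance. It shows that residuals become small, and the work lies in concluding that the error does too. Lorenz, Schöpfer and Wenger [4, Thms. 2.7, 2.8, Cor. 2.9] do this by extracting subsequences, which gives no rate. Schöpfer and Lorenz obtain a sublinear rate from boundedness of the iterates, linear regularity and a quadratic recursion [7, Thm. 4.2]. They obtain a linear rate from an error bound that rests on restricted strong convexity of the dual function [7, Thms. 3.10, 4.5], a property established for (1) by Lai and Yin [2]. Later analyses import such an error bound, see [10, Lem. 4.4] and [3, Thm. 5.20].

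**Contribution and Organization.** We replace this step by one inner product with a test vector taken from a finite list (Lemma 3.1). It bounds the error directly and globally. The resulting proof needs no duality theorem, subdifferential calculus, regularity theory or limiting argument along the iterates, and it invokes no result from the cited papers.

The convergence theorem and the linear rate are known. So are the descent inequality and the existence argument in Section 3.2, cf. [4, Lem. 2.4, Thm. 2.8], which we verify directly. The sign argument is akin to Hoffman's bound [1]. As a fact of linear algebra, it is a form of the uniform bound on scaled projections due to Stewart [8] and Todd [9]. Our contribution is its short proof and its application to the shrinkage iterates, which we have not found in the literature on this method.

Section 2 states the algorithm and the assumptions. Sections 3 and 4 contain the entire proof of convergence. Section 5, which that proof does not use, treats rates, the dual function and the regularized variant of [6].

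**Notation.** We write $[m]=\{1,\dots,m\}$ and $\mathcal R(A)$ for the range of $A$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. The *sign pattern* of $z\in\mathbb R^n$ is $(\operatorname{sign}z_j)_j\in\{-1,0,1\}^n$. Soft shrinkage is defined by $S_\lambda(z)_j=\operatorname{sign}(z_j)\max(|z_j|-\lambda,0)$.

## 2 The Randomized Block Sparse Kaczmarz Method

Let $S_1,\dots,S_c$ be subsets that cover $[m]$ and may overlap. Denote by $A_{(i)}$ and $b_{(i)}$ the rows of $A$ and the entries of $b$ indexed by $S_i$. The step along block $i$ is

$$T_i(z):=z-\frac{1}{\|A_{(i)}\|^2}A_{(i)}^\top\big(A_{(i)}S_\lambda(z)-b_{(i)}\big).$$

> **Algorithm 1 (RBSK).** Input: $z^{(0)}$, $x^{(0)}=S_\lambda(z^{(0)})$ and a probability vector $p\in\mathbb R^c$.
> For $k=0,1,\dots$, draw $i_k\sim p$ independently of the past and set
> $$z^{(k+1)}=T_{i_k}(z^{(k)}),\qquad x^{(k+1)}=S_\lambda(z^{(k+1)}).$$

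This is the iteration (9)–(10), (39)–(43) of [6]. The algorithm box there prints $z^{(k)}$ for $z^{(k+1)}$ in the shrinkage step.

**Assumption 2.1.** We have $b\in\mathcal R(A)$ and $z^{(0)}\in\mathcal R(A^\top)$, and $A_{(i)}\ne0$ and $p_i>0$ for all $i\in[c]$.

The assumption is in force from now on. It places no condition on the rank or shape of $A$, and it includes the probabilities $p_i\propto\|A_{(i)}\|^{2\alpha}$, $\alpha\in[0,1]$, used in [6]. Blocks must be nonzero for the stepsize to be defined. The starting condition is that of [6, Prop. 5.1 and (39)] and cannot be dropped: for $A=(1\ \ 0)$, $b=0$ and $z^{(0)}=(0,\lambda+1)^\top$, the iterates stay at $(0,1)^\top$, whereas the solution is $0$.

Each $T_i$ maps $\mathcal R(A^\top)$ into itself, so all $z^{(k)}$ lie in $\mathcal R(A^\top)$. We put

$$\omega:=\min_{i\in[c]}\frac{p_i}{\|A_{(i)}\|^2}>0.$$

## 3 Signs and Descent

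### 3.1 Bounding the Error by the Residual

**Lemma 3.1** (Sign Lemma). *There is $\kappa>0$, depending only on $A$, such that whenever $z-z'\in\mathcal R(A^\top)$, the vector $d=S_\lambda(z)-S_\lambda(z')$ satisfies*

$$\|d\|_1\le\kappa\|Ad\|.$$

*Proof.* For each of the finitely many sign patterns occurring in $\mathcal R(A^\top)$, fix a vector $y$ such that $A^\top y$ has this pattern, scaled so that the nonzero entries of $A^\top y$ have modulus at least $1$. Let $\kappa$ be the largest norm of these vectors $y$.

Take the $y$ belonging to the pattern of $z-z'$. Shrinkage is nondecreasing in each coordinate, so every nonzero $d_j$ has the sign of $z_j-z'_j$, which is the sign of $(A^\top y)_j$. Therefore

$$\|d\|_1\le\langle A^\top y,d\rangle=\langle y,Ad\rangle\le\kappa\|Ad\|.\qquad\square$$

### 3.2 Descent and the Solution

For $z\in\mathbb R^n$ write $x=S_\lambda(z)$ and $u=z-x$. Then $|u_j|\le\lambda$ and $u_jx_j=\lambda|x_j|$. For $v\in\mathbb R^n$ define

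$$D(z,v):=\|x\|^2-2\langle z,v\rangle+2f(v)=\|x-v\|^2+2\sum_{j\in[n]}\big(\lambda|v_j|-u_jv_j\big). \tag{2}$$

This is twice the usual Bregman distance. The terms of the sum are nonnegative and vanish for $v=x$, so

$$D(z,v)\ge\|x-v\|^2,\qquad D(z,x)=0. \tag{3}$$

**Lemma 3.2** (Descent). *If $Av=b$, then for all $z\in\mathbb R^n$ and $i\in[c]$,*

$$D(T_i(z),v)\le D(z,v)-\frac{\|A_{(i)}x-b_{(i)}\|^2}{\|A_{(i)}\|^2}.$$

*Proof.* For any $h\in\mathbb R^n$ we have $|z_j+h_j|-\lambda\le|x_j+h_j|$, hence $\|S_\lambda(z+h)\|\le\|x+h\|$. The first expression in (2) gives

$$D(z+h,v)-D(z,v)\le2\langle h,x-v\rangle+\|h\|^2. \tag{4}$$

Take $h=-tA_{(i)}^\top r$ with $t=\|A_{(i)}\|^{-2}$ and $r=A_{(i)}x-b_{(i)}=A_{(i)}(x-v)$. The right side of (4) is then at most $-2t\|r\|^2+t\|r\|^2$. $\square$

**Lemma 3.3.** *Problem (1) has a unique solution $\hat x$, and $\hat x=S_\lambda(\hat z)$ for some $\hat z\in\mathcal R(A^\top)$.*

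*Proof.* Fix $v$ with $Av=b$. The continuous function $D(\cdot,v)$ is coercive by (3) and $|u_j|\le\lambda$, so it has a minimizer $\hat z$ on $\mathcal R(A^\top)$. No $T_i$ can decrease it there, so $\hat x:=S_\lambda(\hat z)$ satisfies $A\hat x=b$ by Lemma 3.2. If also $Aw=b$, then $\langle\hat z,w-\hat x\rangle=0$, and (2), (3) give

$$2f(w)-2f(\hat x)=D(\hat z,w)-D(\hat z,\hat x)\ge\|w-\hat x\|^2.\qquad\square$$

## 4 Convergence of Block Sparse Kaczmarz

Set $D_k:=D(z^{(k)},\hat x)\ge0$. For each $k$ the iterates take finitely many values, so their expectations are finite.

**Theorem 4.1** (cf. [6, Thm. 5.2]). *Under Assumption 2.1, the iterates of Algorithm 1 and the unique solution $\hat x$ of (1) satisfy*

$$\sum_{k=0}^\infty\mathbb E\big[\|x^{(k)}-\hat x\|_1^2\big]\le\frac{\kappa^2}{\omega}D_0 .$$

*In particular, $x^{(k)}\to\hat x$ in mean square, in expectation and almost surely.*

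*Proof.* Average Lemma 3.2 over $i_k$, using that the blocks cover all rows. Then apply Lemma 3.1 to $z^{(k)}$ and $\hat z$. This yields

$$\mathbb E[D_k]-\mathbb E[D_{k+1}]\ \ge\ \omega\,\mathbb E\big[\|Ax^{(k)}-b\|^2\big]\ \ge\ \frac{\omega}{\kappa^2}\,\mathbb E\big[\|x^{(k)}-\hat x\|_1^2\big]. \tag{5}$$

Summing over $k$ proves the bound. The terms of the series tend to zero, which is convergence in mean square and implies $\mathbb E\|x^{(k)}-\hat x\|\to0$. Finally, $\sum_k\|x^{(k)}-\hat x\|_1^2$ has finite expectation and so is finite almost surely. $\square$

## 5 Convergence Rates

### 5.1 The Linear Rate

Let $\mu$ be the smallest modulus of a nonzero entry of $\hat x$, with $\mu=\infty$ if $\hat x=0$. This quantity also governs the rates in [2, 7].

**Theorem 5.1** (cf. [7, Thm. 4.5]). *Under Assumption 2.1, for all $k\ge0$,*

$$\mathbb E\big[\|x^{(k)}-\hat x\|^2\big]\le\mathbb E[D_k]\le q^kD_0,\qquad q:=1-\frac{\omega}{\kappa^2(1+4\lambda/\mu)}\in[0,1).$$

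*Proof.* Take $v=\hat x$ in (2). The term $\lambda|\hat x_j|-u_j\hat x_j$ vanishes if $\hat x_j=0$ or $x_j\hat x_j>0$. Otherwise $|x_j-\hat x_j|\ge|\hat x_j|\ge\mu$, and the term is at most $2\lambda|\hat x_j|\le2\lambda|x_j-\hat x_j|^2/\mu$. Hence

$$D(z,\hat x)\le(1+4\lambda/\mu)\,\|x-\hat x\|^2. \tag{6}$$

Since $\|\cdot\|\le\|\cdot\|_1$, (5) gives $\mathbb E[D_{k+1}]\le q\,\mathbb E[D_k]$. We have $q\ge0$ because $\omega\|A\|^2\le\omega\sum_i\|A_{(i)}\|^2\le1$ and, by construction, $\kappa\|A\|\ge1$. Induction and (3) finish the proof. $\square$

The constant can be made explicit. Let $\sigma>0$ be the least singular value occurring among the submatrices of $A$ formed by linearly independent columns.

**Proposition 5.2.** *The vector $d$ of Lemma 3.1 satisfies $\sigma\|d\|\le\|Ad\|$. Consequently, Theorem 5.1 holds with $1/\sigma$ in place of $\kappa$.*

*Proof.* Let $P$ be the closed set of all $g$ with $Ag=Ad$ and $\operatorname{sign}g_j\in\{0,\operatorname{sign}d_j\}$ for every $j$. It contains $d$. The test vector $y$ of Lemma 3.1 gives $\|g\|_1\le\langle y,Ad\rangle$ on $P$, so $P$ has an element $g$ of largest Euclidean norm.

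The columns of $A$ on the support of $g$ are independent. Otherwise $g\pm h\in P$ for a small nonzero $h\in\ker A$ supported there, and one of $g\pm h$ would be longer than $g$. Thus $\sigma\|d\|\le\sigma\|g\|\le\|Ag\|=\|Ad\|$.

The proof of Theorem 5.1 used only $\|d\|\le\kappa\|Ad\|$ and $\kappa\|A\|\ge1$, and both hold for $1/\sigma$. $\square$

Together with (6), this bounds the Bregman distance for $z\in\mathcal R(A^\top)$ by

$$\tfrac12D(z,\hat x)\le\frac{1}{\sigma^2}\Big(\frac12+\frac{2\lambda}{\mu}\Big)\|Ax-b\|^2 .$$

The bound of Schöpfer and Lorenz, as stated in [10, Lem. 4.4], has the constant $\tilde\sigma^{-2}(1+2\lambda/\mu)$. Here $\tilde\sigma\le\sigma$ is a minimum over all nonzero column submatrices. So the shorter argument loses nothing in the constant.

### 5.2 The Dual Function

The analysis in [6] concerns $\psi(y)=\frac12\|S_\lambda(A^\top y)\|^2-\langle b,y\rangle$, whose gradient is $AS_\lambda(A^\top y)-b$. A gradient step of size $\|A_{(i)}\|^{-2}$ in the coordinates $S_i$ changes $A^\top y$ into $T_i(A^\top y)$. If $A^\top y^{(0)}=z^{(0)}$, the iterates $y^{(k)}$ of randomized block coordinate descent therefore satisfy $A^\top y^{(k)}=z^{(k)}$. This is the equivalence in [6, Prop. 5.1].

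By (2), $D(A^\top y,\hat x)=2\psi(y)+2f(\hat x)$. By (3), this is nonnegative and vanishes when $A^\top y=\hat z$. Hence $\psi^*:=\min\psi=-f(\hat x)$, and Theorem 5.1 reads

$$\mathbb E[\psi(y^{(k)})]-\psi^*\le q^k\big(\psi(y^{(0)})-\psi^*\big).$$

In particular the dual gap is $O(1/k)$, the order quoted in [6] from [5], though with a different constant.

### 5.3 The Regularized Method

Fix $\varepsilon>0$. In [6, Alg. 3], $f$ is replaced by $f_\varepsilon(x)=\sum_j\phi(x_j)$, where

$$\phi(t)=\tfrac12t^2+\lambda\cdot\begin{cases}t^2/(2\varepsilon),&|t|\le\varepsilon,\\ |t|-\varepsilon/2,&|t|>\varepsilon,\end{cases}$$

and $S_\lambda$ is replaced by the map $S_{\lambda,\varepsilon}$ that applies $(\phi')^{-1}$ to each coordinate.

**Proposition 5.3.** *Under Assumption 2.1 and for fixed $\varepsilon>0$, Theorems 4.1 and 5.1 hold for the regularized method. Here $\hat x$ is the unique minimizer of $f_\varepsilon$ subject to $Ax=b$, the function $D$ is replaced by $D_\varepsilon$ below, and $q=1-\omega\sigma^2/(1+\lambda/\varepsilon)$.*

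*Proof.* The function $\phi'$ is continuous and piecewise linear with slopes $1+\lambda/\varepsilon$ and $1$, and $|\phi'(t)-t|\le\lambda$. So $S_{\lambda,\varepsilon}$ is continuous and increasing in each coordinate, and Lemma 3.1 and the inequality of Proposition 5.2 apply to it.

For $x=S_{\lambda,\varepsilon}(z)$, that is $z=\nabla f_\varepsilon(x)$, put

$$D_\varepsilon(z,v):=2\big(f_\varepsilon(v)-f_\varepsilon(x)-\langle z,v-x\rangle\big).$$

The bounds on the slopes give

$$\|x-v\|^2\le D_\varepsilon(z,v)\le(1+\lambda/\varepsilon)\|x-v\|^2,$$

which replaces (3) and (6). With $x'=S_{\lambda,\varepsilon}(z+h)$, the definition gives

$$D_\varepsilon(z+h,v)-D_\varepsilon(z,v)=2\langle h,x-v\rangle+2\langle h,x'-x\rangle-D_\varepsilon(z,x').$$

The last two terms together are at most $2\langle h,x'-x\rangle-\|x'-x\|^2\le\|h\|^2$, so (4) holds. We also have $|z_j-x_j|\le\lambda$, and $v\mapsto D_\varepsilon(z,v)-2f_\varepsilon(v)+2\langle z,v\rangle$ is constant. These are the only properties used in the remaining proofs. $\square$

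## 6 Conclusion and Further Work

For a consistent system and a start in the row space, convergence of RBSK follows from the single chain of inequalities (5). Its first link is the standard descent estimate, and its second needs only coordinatewise monotonicity and the finiteness of the set of sign patterns. The argument relies on separability of the objective, so it does not replace [4, 7] for general strongly convex functions. It would be interesting to find an equally short proof for the regularized nuclear norm.
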